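# Sharp Bounds for Estimating Entropy of Every Order with PMF and CDF Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to estimate the entropy of a distribution $p$ on $[n]$ to within $\pm\Delta$, given samples (SAMP), values of $p$ (PMF), and possibly prefix sums of $p$ (CDF). For Shannon entropy, Caferov, Kaya, O'Donnell and Say proved that the answer has order $\log^2 n/\Delta^2$ when $\Delta\ge n^{-.4999}$. We find the order for every $\Delta$, and we find the leading constant. If $nΔ^2\to\infty$ and $\Delta=o(\log n)$, the answer is $(1+o(1))\,z^2\log^2(n\Delta^2)/(2\Delta^2)$, where $z$ is the two-sided normal quantile for the required confidence.

We then determine, up to constant factors, the complexity of estimating Rényi entropy for every order $\alpha\in[0,\infty)$ and every accuracy, with and without CDF queries. The constants are uniform over bounded sets of orders. This settles the case $\alpha<1$, which those authors left open. In that case CDF queries give a polynomial saving: at constant accuracy the complexity falls from $\Theta(n^{1-\alpha})$ to $\Theta(n^{(1-\alpha)/(2-\alpha)})$.

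## 1 Introduction

Estimating entropy from samples alone is expensive. Throughout, $\log$ is the natural logarithm and sums over $x$ range over the support of $p$. Estimating the Shannon entropy $H_1(p)=\sum_x p_x\log(1/p_x)$ to within $\pm\Delta$ takes $\Theta\big(\frac{n}{\Delta\log n}+\frac{\log^2n}{\Delta^2}\big)$ samples [JVHW15, WY16]. The Rényi entropies
$$H_\alpha(p)=\frac{\log \mathcal M_\alpha(p)}{1-\alpha},\qquad \mathcal M_\alpha(p)=\sum_x p_x^\alpha,$$
also need polynomially many samples [AOST17]; see [Wan26] for recent progress.

Often one can look up probabilities as well as sample. Following Canonne and Rubinfeld [CR14], we consider three kinds of queries, each of unit cost. A SAMP query draws an independent sample from $p$. A PMF query at $x$ reveals $p_x$. A CDF query at $x$ reveals $\sum_{y\le x}p_y$.

Let $Q_{\rm PMF}$ be the least worst-case number of SAMP and PMF queries with which an adaptive randomized algorithm can estimate $H_\alpha(p)$ to within $\pm\Delta$, with probability at least $1-\delta$, for every $p$ on $[n]$. Let $Q_{\rm CDF}\le Q_{\rm PMF}$ be the same quantity when all three kinds are allowed. (Forbidding PMF queries in the second model at most doubles the cost.) Unless stated otherwise, $\delta=1/3$. We always assume $0<\Delta<\frac12\log n$, since for larger $\Delta$ the constant answer $\frac12\log n$ is correct.

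### 1.1 Results, and Comparison with Prior Work

Early work with PMF queries concerned multiplicative estimates of $H_1$ [BDKR05, GMV06]. For additive error, Canonne and Rubinfeld [CR14] gave an algorithm making $O(\log^2n/\Delta^2)$ queries. Caferov, Kaya, O'Donnell and Say [CKOS15] proved a lower bound of the same order in both models for $\Delta\ge n^{-.4999}$. We improve both bounds.

**First main theorem.** *Let $\alpha=1$.*

*(a) For all $n$ and $\Delta$, both $Q_{\rm PMF}$ and $Q_{\rm CDF}$ are $\Theta\big(\min\{n,\ \log^2(2+n\Delta^2)/\Delta^2\}\big)$.*

*(b) Fix $\delta\in(0,1)$ and define $z$ by $\Pr[|\mathcal N|>z]=\delta$, where $\mathcal N$ is standard normal. If $n\Delta^2\to\infty$ and $\Delta=o(\log n)$, then both $Q_{\rm PMF}$ and $Q_{\rm CDF}$ equal*
$$(1+o(1))\,\frac{z^2\log^2(n\Delta^2)}{2\Delta^2}.$$

*Remark 1.* An error of one bit with confidence $2/3$ thus costs asymptotically about $0.468\log_2^2n$ queries. At $\Delta=\log n/\sqrt n$, the earlier upper bound is no better than reading all of $p$, while the true complexity is $\Theta(n(\log\log n)^2/\log^2n)$.

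To treat all orders together, put $\beta=|\alpha-1|$ and
$$f(u)=\frac{u^\beta-1}{\beta},\qquad V(u)=\frac{f(u)^2}{u^\beta}=\frac4{\beta^2}\sinh^2\Big(\frac{\beta\log u}2\Big).$$
When $\beta=0$, these mean $f(u)=\log u$ and $V(u)=\log^2u$. For $\gamma\in[0,1]$, let $m_\gamma$ be the solution $m\in(1,n)$ of
$$m^\gamma\,V(e^{2\Delta})=V(n/m).\tag{1}$$
It exists and is unique, because the left side is positive and nondecreasing in $m$, while the right side decreases from $V(n)>V(e^{2\Delta})$ to $0$.

**Second main theorem.** *For $0\le\alpha\le A$ and all $n,\Delta$, the following hold with constants depending only on $A$.*

- *If $\alpha\ge1$, then $Q_{\rm PMF}$ and $Q_{\rm CDF}$ are both $\Theta(m_1)$.*
- *If $\alpha<1$, then $Q_{\rm PMF}=\Theta(m_\alpha)$ and $Q_{\rm CDF}=\Theta(m_1\ell)$, where*
$$\ell=\min\big\{m_1^{\beta/\alpha},\ 1/\beta,\ \log(en/m_1)\big\}.$$
*The first entry of the minimum is omitted when $\alpha=0$.*

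The order $\alpha$ may depend on $n$, so the theorem also describes the passage from polylogarithmic to polynomial complexity near $\alpha=1$. For a fixed order it simplifies as follows.

**Corollary 2.** *Fix $\alpha\ne1$, and put $N=ne^{-2\Delta}$ and $\epsilon=\min\{1,\Delta\}$. Up to factors depending only on $\alpha$, the complexity is the smaller of $n$ and the entry below.*

| | $Q_{\rm PMF}$ | $Q_{\rm CDF}$ |
|---|---|---|
| $\alpha>1$ | $N^{1-1/\alpha}/\epsilon^{2/\alpha}$ | $N^{1-1/\alpha}/\epsilon^{2/\alpha}$ |
| $0\le\alpha<1$ | $N^{1-\alpha}/\epsilon^2$ | $(N^{1-\alpha}/\epsilon^2)^{1/(2-\alpha)}$ |

For $\alpha>1$ and constant $\Delta$, this recovers the bound $\Theta(n^{1-1/\alpha})$ of [CKOS15]. It also corrects two statements in the version of that paper available to us.

- That version gives the dependence on $\Delta$, measured in bits, as $2^{-\Delta}$. Its hard instances guarantee an entropy gap of only about $\alpha\Delta/(\alpha-1)$, which falls short of the necessary $2\Delta$ when $\alpha>2$. Its algorithm guarantees error at most $2^\Delta\mathcal M_\alpha$, which does not control $\log\mathcal M_\alpha$.
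- Its Lemma 11 claims $O(n^\eta)$ queries for $\alpha<1$ and arbitrarily small $\eta>0$, from an error bound of the same kind. The paper ends by asking for the optimal lower bound in this case. The answer is $\Theta(n^{1-\alpha})$ for constant $\Delta$.

The closest later work estimates moments from weighted samples. Building on [ABG+18], Bhattacharya and Pradhan [BP25] obtain relative error $\epsilon$ with $O(n^{1-1/\alpha}/\epsilon^2)$ samples for $\alpha>1$, and with $O(n^{1/\alpha-1}/\epsilon^2)$ samples for $\frac12<\alpha<1$, plus the cost of estimating the total weight. Instance-dependent bounds appear in [BMP26].

Our bounds improve the exponent of $\epsilon$ in the first range. Using PMF queries at unsampled points, they improve the exponent of $n$ in the second. A lower bound $\Omega(n^{1-1/\alpha}/\epsilon^2)$ is also stated in [BP25], for unknown total weight. Its construction calls for fewer than one heavy element when $\epsilon<1$, and Corollary 2 shows that it does not hold in our model.

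We use several existing ideas. Blocks labelled on demand, and a heavy point that absorbs samples, appear in [CR14, CKOS15]. We additionally hide the support of each block; hidden locations are used similarly for total variation estimation in [PTXZ26]. Our algorithms use Horvitz–Thompson weights [HT52], a mixture of weighted and uniform samples as in [MPX07], and Knuth's random-path estimator [Knu75] with the standard "Russian roulette" stopping rule.

## 2 The Leading Constant for Shannon Entropy

All our lower bounds use one construction. Its parameters are integers $M,k\ge2$ and $T\ge1$ with $MTk<n$, and a weight $w\in(0,1]$.

Give the point $n$ mass $1-w$. Divide the first $MTk$ points into $M$ consecutive *blocks*, and divide each block into $T$ consecutive *windows* of $k$ points. Independently for each block $b$, choose a uniformly random *active* window and a uniformly random point $y_b$ in it. Each block has mass $w/M$ and one of two labels:

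- A *flat* block spreads its mass uniformly over its active window.
- A *spike* block puts all its mass on $y_b$.

A query *touches* a block if it is a SAMP query returning a point of the block, or a PMF or CDF query at a point of its active window. A query that touches no block can be answered without knowing any label. A block is *found by search* if the first query to touch it is a PMF or CDF query.

**Lemma 3.** *For any labels, an algorithm making at most $q$ queries finds at most $4q/\tau$ blocks by search in expectation. Here $\tau=T$ without CDF queries, and $\tau=\log(eT)$ with them.*

*Proof.* The case $T=1$ is trivial, so let $T\ge2$. Enlarge the history by recording, whenever a block is touched, its active window and the restriction of $p$ to it. All blocks have the same mass. Hence, given this history, the active windows of untouched blocks are independent and uniform among the windows not yet excluded.

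Suppose there are no CDF queries. A PMF query into an untouched block that has received fewer than $T/2$ queries touches it with probability at most $2/T$. At most $2q/T$ blocks receive $T/2$ or more queries. Together these give $4q/T$.

Now allow CDF queries, and let $\nu_b$ count the remaining candidate windows of block $b$. A PMF or CDF query into $b$ divides the candidates into at most three classes and reveals which class holds the active window. The expected decrease of $\log\nu_b$ is the entropy of this class, which is at most $\log3$. For each block found by search, such queries lower $\log\nu_b$ from $\log T$ to $0$. The expected number of these blocks is therefore at most $q\log3/\log T\le4q/\log(eT)$. □

We need the following case of the Hájek–Le Cam local asymptotic minimax theorem. It is [vdV98, Theorem 8.11], applied at $\theta=\frac12$ with an indicator loss.

**Fact 4.** *Let $\hat\theta_s$ be any estimators, possibly randomized, of the bias $\theta$ of a coin from $s$ tosses. For every $c>0$,*
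$$\liminf_{s\to\infty}\ \sup_\theta\ \Pr_\theta\big[2\sqrt s\,|\hat\theta_s-\theta|>c\big]\ge\Pr[|\mathcal N|>c].$$

For the rest of this section, assume the hypotheses of part (b) of the first main theorem. Put $\Lambda=\log(n\Delta^2)$ and $q_0=\Lambda^2/\Delta^2$. Both tend to infinity, and $n/q_0=e^\Lambda/\Lambda^2$.

**Theorem 5.** $Q_{\rm CDF}\ge(1-o(1))z^2q_0/2$.

*Proof.* Suppose that $q=(1-\eta)z^2q_0/2$ queries suffice along a subsequence, for some fixed $\eta\in(0,1)$. Use the construction with
$$w=1,\qquad M=\lceil\Lambda q_0\rceil,\qquad T=\lceil\Lambda\rceil,\qquad k=\lfloor (n-1)/(MT)\rfloor.$$
Then $\log k=(1+o(1))\Lambda$. Make each block a spike independently with probability $\theta$. If there are $X$ spikes, then
$$H_1(p)=\log(Mk)-\frac XM\log k.$$
By Chebyshev's inequality, $|X/M-\theta|\le\Lambda^{-1/4}/\sqrt{q_0}$ with probability $1-o(1)$. An entropy estimate therefore gives an estimate of $\theta$ with error at most $(1+o(1))/\sqrt{q_0}$, with probability at least $1-\delta-o(1)$, uniformly in $\theta$.

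We simulate the queries using few tosses. Choose the active windows and the points $y_b$ in advance. For a SAMP query, first choose a uniformly random block. If the first query to touch $b$ is a SAMP query, return $y_b$ without tossing the coin for $b$. On any other touch, toss that coin if it has not yet been tossed, and answer according to the label.

This simulation is exact. For a spike, $y_b$ is the only possible sample. For a flat block, $y_b$ is a uniform point of the active window that has no other use.

A coin is tossed only for a block that is found by search or touched at least twice. At most $q/2$ blocks are touched twice. By Lemma 3 and Markov's inequality, $o(q)$ blocks are found by search with probability $1-o(1)$, uniformly in $\theta$. We may thus abort after $s=\lceil(1-\eta/2)z^2q_0/4\rceil$ tosses, adding only $o(1)$ to the failure probability.

Fix $c$ with $z\sqrt{1-\eta/2}<c<z$. Our estimator satisfies
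$$\sup_\theta\Pr_\theta\big[2\sqrt s\,|\hat\theta-\theta|>c\big]\le\delta+o(1).$$
Since $\Pr[|\mathcal N|>c]>\delta$, this contradicts Fact 4. □

For upper bounds we use Poisson sampling. Suppose that each $x$ is drawn a $\mathrm{Poisson}(t_x)$ number of times, independently. Define
$$W_x=\frac{\mathbf 1[x\text{ is drawn at least once}]}{1-e^{-t_x}}.$$
These weights are independent with mean $1$, and direct calculation gives
$$\operatorname{Var}W_x=\frac1{e^{t_x}-1}\le\frac{e^{-t_x/2}}{t_x},\qquad \mathbf E|W_x-1|^3\le\frac{e^{-t_x}}{(1-e^{-t_x})^2}=O\Big(\frac{e^{-t_x/2}}{t_x^2}\Big).\tag{2}$$
The exponential factors make the contribution of heavy points to the error negligible.

**Theorem 6.** $Q_{\rm PMF}\le(1+o(1))z^2q_0/2$.

*Proof.* Fix $\eta>0$. Put $\lambda=(1+\eta)z^2q_0/4$ and $R=\log(n/\lambda)=(1+o(1))\Lambda$. Draw $\mathrm{Poisson}(\lambda)$ samples and make a PMF query on each, so that $t_x=\lambda p_x$. Output the unbiased estimate
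$$\hat H=\tfrac12\log(n\lambda)+\sum_xW_xp_x\zeta_x,\qquad \zeta_x=\log(1/p_x)-\tfrac12\log(n\lambda).$$

We have $|\zeta_x|\le R/2+\xi_x$, where $\xi_x=\max\{0,\log t_x,-\log(np_x)\}$. For $j=1,2,3$,
$$\sum_xp_xe^{-t_x/2}\xi_x^j=O(1).$$
Indeed, $e^{-t/2}\log^jt$ is bounded for $t\ge1$, and each $x$ with $np_x<1$ contributes $O(1/n)$. So (2) gives
$$\sigma^2:=\operatorname{Var}\hat H\le\frac{R^2/4+O(R)}\lambda=\frac{(1+o(1))\Delta^2}{(1+\eta)z^2}.$$
It also shows that the third absolute central moments of the summands total $O(R^3/\lambda^2)=O(\Delta^3/\sqrt\lambda)$.

If $\sigma\le\lambda^{-1/12}\Delta$, Chebyshev's inequality gives failure probability $o(1)$. Otherwise, the Berry–Esseen theorem for independent summands bounds the failure probability by
$$\Pr[|\mathcal N|>\Delta/\sigma]+O(\lambda^{-1/4})\le\Pr[|\mathcal N|>z\sqrt{1+\eta}]+o(1).$$
These bounds are uniform in $p$, and their limits are strictly below $\delta$. Aborting after $(1+\eta)\lambda$ samples adds $o(1)$ to the failure probability and limits the number of queries to $(1+\eta)^2z^2q_0/2$. □

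Theorems 5 and 6 prove part (b) of the first main theorem.

## 3 Estimating Rényi Entropy

From now on, write $B=e^{2\Delta}$. The function $V$ increases on $[1,\infty)$ and satisfies $V(u)=V(1/u)\ge\log^2u$. We also have
$$\beta V(u)=(1-u^{-\beta})f(u),\qquad \beta^2V(u)=u^\beta(1-u^{-\beta})^2,\qquad f(uv)-f(u)=u^\beta f(v).\tag{3}$$

**Lemma 7.** *Let $u>1$ and $t\ge1$.*

*(a) $t^\beta V(u)\le V(tu)\le(1+\log t/\log u)^2\,t^\beta V(u)$.*

*(b) If $u\ge e$, then $V(tu)\le3t^{\max\{1,\beta\}}V(u)$.*

*Proof.* Write $\sqrt{V(u)}=u^{\beta/2}\int_0^{\log u}e^{-\beta s}ds$. The integral increases with $u$, while its ratio to $\log u$ does not. This proves (a).

For $\beta\ge1$, part (b) follows from (3) and $(1-1/e)^{-2}<3$. The derivative of $\log V(e^s)$ is $\beta\coth(\beta s/2)$, which increases with $\beta$ for $s>0$. So the case $\beta<1$ follows from the case $\beta=1$. □

We begin with the lower bounds. They reduce from a standard approximate counting problem, for which we include a proof.

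**Lemma 8.** *Let $g\ge1$ be an integer, let $X_0=g^2-1$, and suppose $X_1=X_0+g\le M/2$. Mark a uniformly random subset of $[M]$ of size $X_0$ or $X_1$. If an algorithm inspects at most $M/300$ positions, its outputs in the two cases have total variation distance at most $1/10$.*

*Proof.* By symmetry, we may assume that it inspects the first $\lfloor M/300\rfloor$ positions. Consider a step at which $u\ge3M/4$ positions remain. Let $J$ be $X_0$ minus the number of marks seen so far. In the two cases, the next position is marked with probability $J/u$ and $(J+g)/u$. The Kullback–Leibler divergence of the first law from the second is at most the $\chi^2$ divergence, which is
$$\frac{g^2}{(J+g)(u-J-g)}\le\frac{4g^2}{M(J+1)}.$$
In the first case $J$ is hypergeometric. The identity $\binom{X_0}j/(j+1)=\binom{X_0+1}{j+1}/(X_0+1)$ and Vandermonde's identity give
$$\mathbf E\frac1{J+1}\le\frac{M+1}{(X_0+1)(u+1)}\le\frac4{3g^2}.$$
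Each step thus contributes at most $6/M$ in the chain rule, for a total of at most $1/50$. Pinsker's inequality finishes the proof. □

**Proposition 9.** *Let $M,T,k,w$ be as in Section 2, with $V(k)\ge1024\,M\,V(B)$. Assume that $w=1$ if $\alpha\ge1$, and that $w^\alpha M^\beta\ge1$ if $\alpha<1$. Then*
$$Q_{\rm PMF}\ge\frac{M\min\{1/w,T\}}{30000},\qquad Q_{\rm CDF}\ge\frac{M\min\{1/w,\log(eT)\}}{30000}.$$

*Proof.* Call the spikes *marked* if $\alpha\ge1$, and call the flat blocks marked if $\alpha<1$. With $X$ marked blocks,
$$\mathcal M_\alpha=\begin{cases}(Mk)^{-\beta}\big(1+\frac XM(k^\beta-1)\big),&\alpha>1,\\[2pt] a+w^\alpha M^\beta\big(1+\frac XM(k^\beta-1)\big),&\alpha<1,\end{cases}$$
where $a\in[0,1]$ is the contribution of the point $n$. The entropy for $\alpha=1$ was computed in Theorem 5. In every case $H_\alpha$ is monotone in $X$, and its distance $d(X)$ from its value at $X=0$ satisfies
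$$f(e^{d(X)})=\kappa Xf(k)/M$$
for some $\kappa\in[\frac12,1]$ independent of $X$.

Take $g=\lceil\frac14\sqrt{M/k^\beta}\rceil$, with $X_0,X_1$ as in Lemma 8. Either $g=1$ or $g^2\le M/(4k^\beta)$. In both cases $X_1\le M/2$ and $e^{\beta d(X_0)}\le1+X_0k^\beta/M\le2$. By (3),
$$f\big(e^{d(X_1)-d(X_0)}\big)\ge\frac{g\,f(k)}{4M}.$$
We claim that the right side exceeds $f(B)$.

- If $B^\beta\le2$, it is at least $\frac1{16}\sqrt{V(k)/M}\ge2\sqrt{V(B)}>f(B)$.
- If $B^\beta>2$, then by (3) it is at least $\beta V(k)/(4M)\ge256\,\beta V(B)>f(B)$.

The two entropies therefore differ by more than $2\Delta$, so an estimator distinguishes $X_0$ from $X_1$.

Simulate the estimator, inspecting a label only when its block is touched. By Lemma 3, $q$ queries touch at most $q(w+4/\tau)$ blocks in expectation. If $q\le M\min\{1/w,\tau\}/30000$, then more than $M/300$ blocks are touched with probability at most $1/20$. Aborting in that event leaves a test that succeeds with probability at least $2/3-1/20$ in each case. This contradicts Lemma 8. □

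**Theorem 10.** *All lower bounds in the second main theorem hold, with absolute constants.*

*Proof.* In each case below, $m$ is the relevant solution of (1) and $K=n/m>1$. At least one query is always needed, since a point mass and the uniform distribution have entropies more than $2\Delta$ apart. Also $1\le\ell\le\max\{2,m_1\}$. We may therefore assume that $m$ exceeds a large absolute constant.

*Case 1: $Q_{\rm PMF}$ for $\alpha\ge\frac12$, and $Q_{\rm CDF}$ for $\alpha\ge1$.* Put $\gamma=\min\{\alpha,1\}$ and $m=m_\gamma$. Take
$$M=\lfloor m^\gamma/1024\rfloor,\qquad k=\lceil K\rceil,\qquad T=\lceil m^{1-\gamma}\rceil.$$
Then $MTk<n$, and $V(k)\ge m^\gamma V(B)\ge1024MV(B)$.

For $\alpha\ge1$, take $w=1$. Proposition 9 gives $\Omega(m)$ in both models. For $\alpha<1$, take $w=M^{-\beta/\alpha}$. Since $\beta/\alpha\le1$, we have $1/w=\Omega(m^\beta)$, and so $Q_{\rm PMF}=\Omega(m^\alpha m^\beta)=\Omega(m)$.

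*Case 2: $Q_{\rm PMF}$ for $\alpha<\frac12$.* Put $m=m_\alpha$ and take
$$M=\lceil2m^\alpha\rceil,\qquad k=\lceil2^{24}K\rceil,\qquad T=\lfloor n/(2Mk)\rfloor,\qquad w=m^{-\beta}.$$
Since $\beta>\frac12$ and $m$ is large, $T\ge1$ and $T=\Omega(m^\beta)$. Lemma 7(a) gives $V(k)\ge2^{12}V(K)\ge1024MV(B)$. Also $w^\alpha M^\beta\ge1$. Proposition 9 gives $\Omega(m)$.

*Case 3: $Q_{\rm CDF}$ for $\alpha<1$.* Put $m=m_1$ and $s=e^{(\ell-1)/2}$. Then $1\le s\le\sqrt K$ and $s^\beta\le\sqrt e$. Take
$$M=\lfloor m/8192\rfloor,\qquad k=\lceil K/s\rceil,\qquad T=\lceil s\rceil.$$
We have $MTk<n$ and $\log(eT)\ge\ell/2$. Lemma 7(a) gives $V(K)\le4s^\beta V(K/s)\le8V(k)$, and hence $V(k)\ge1024MV(B)$.

If $\alpha<\frac12$, then $\ell\le2$ and we take $w=1$. Otherwise take $w=M^{-\beta/\alpha}$, so that $1/w=\Omega(m^{\beta/\alpha})=\Omega(\ell)$. In both cases Proposition 9 gives $\Omega(m\ell)$. □

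We turn to upper bounds. When $\Delta$ is large, losing a constant factor in $\Delta$ can change the complexity polynomially. The next lemma avoids this loss by clipping the estimate.

**Lemma 11.** *Let $d\ge0$, and let $D$ have mean $f(e^d)$ and variance at most $\eta e^{\beta d}V(B)$. Define $\hat d$ by $f(e^{\hat d})=\max\{D,f(e^\Delta)\}$. Then $\Pr[|\hat d-d|>\Delta]\le4\eta$.*

*Proof.* If $\hat d>d+\Delta$, then (3) gives $D-f(e^d)>e^{\beta d}f(e^\Delta)$. If $\hat d<d-\Delta$, then $d>2\Delta$, since $\hat d\ge\Delta$. In that case
$$f(e^d)-D>e^{\beta(d-\Delta)}f(e^\Delta)\ge e^{\beta d/2}f(e^\Delta).$$
Since $f(e^\Delta)\ge\sinh(\beta\Delta)/\beta=\frac12\sqrt{V(B)}$, either event forces $|D-\mathbf ED|>\frac12\sqrt{e^{\beta d}V(B)}$. Apply Chebyshev's inequality. □

**Theorem 12.** *For $0\le\alpha\le A$, we have $Q_{\rm PMF}=O_A(m)$, where $m=m_{\min\{\alpha,1\}}$.*

*Proof.* Put $K=n/m$. If $K<e$, read all of $p$. Otherwise let $\lambda=Cm$, where $C\ge1$ is a large constant depending only on $A$.

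*Case $\alpha\ge1$.* Draw $\mathrm{Poisson}(\lambda)$ samples, query their probabilities, and form
$$D=\sum_xW_xp_xf(np_x).$$
Its mean is $f(e^d)$, where $d=\log n-H_\alpha\ge0$ and $e^{\beta d}=\sum_xp_x(np_x)^\beta$. By (2),
$$\operatorname{Var}D\le\frac1\lambda\sum_xp_xf(np_x)^2e^{-mp_x/2}.$$
If $np_x<1$, then $p_xf(np_x)^2\le p_x\log^2(np_x)\le1/n$. These terms total at most $1\le e^{\beta d}V(K)$.

If $np_x\ge1$, put $t=\max\{1,mp_x\}$, so that $np_x\le tK$. Lemma 7(b) gives
$$f(np_x)^2e^{-mp_x/2}\le(np_x)^\beta\cdot3t^{\max\{1,\beta\}}e^{-mp_x/2}\,V(K)=O_A\big((np_x)^\beta V(K)\big).$$
Since $V(K)=mV(B)$, we conclude that $\operatorname{Var}D=O_A(1/C)\,e^{\beta d}V(B)$.

*Case $\alpha<1$.* In addition, make PMF queries at $\mathrm{Poisson}(\lambda)$ independent uniform points of $[n]$. Now $t_x=\lambda(p_x+1/n)$. Form
$$D=f(m)+m^\beta\sum_xW_xp_x\,f\Big(\frac1{mp_x}\Big).$$
Its mean is $(\mathcal M_\alpha-1)/\beta=f(e^d)$, where $d=H_\alpha$. By (2),
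$$\operatorname{Var}D\le\frac{m^\beta}\lambda\sum_xp_x^\alpha\Big[V(mp_x)\min\{1,np_x\}e^{-mp_x/2}\Big].$$
The bracket is always at most $3V(K)$:

- If $p_x=1/(nt)$ with $t>1$, then $V(mp_x)=V(tK)\le3tV(K)$ and $np_x=1/t$.
- If $1/n\le p_x\le1/m$, then $V(mp_x)\le V(K)$.
- If $p_x=t/m$ with $t>1$, then $V(t)\le V(tK)\le3tV(K)$ and $te^{-t/2}\le1$.

Since $V(K)=m^\alpha V(B)$, we obtain $\operatorname{Var}D\le(3/C)\,e^{\beta d}V(B)$.

In both cases, Lemma 11 gives failure probability at most $1/10$ when $C$ is large. Aborting after $100\lambda$ draws adds at most $1/50$. □

## 4 CDF Queries for Support Size and Other Orders Below One

One upper bound remains. CDF queries reveal the mass of any interval, which lets us explore light parts of the domain without waiting for samples to land there.

**Theorem 13.** *For $0\le\alpha<1$, we have $Q_{\rm CDF}=O(m_1\ell)$, with an absolute constant.*

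*Proof.* We prove one bound for each entry in the definition of $\ell$.

*The bound $O(m_1^{1+\beta/\alpha})$, for $\alpha>0$.* Equation (1) implies $m_\alpha\ge m_1$. Hence
$$m_\alpha^\alpha=V(n/m_\alpha)/V(B)\le V(n/m_1)/V(B)=m_1.$$
Since $1/\alpha=1+\beta/\alpha$, Theorem 12 gives the bound.

*A random walk.* Put $m=m_1$ and $K=n/m$. As before, we may assume $K\ge e$. Let $h=\lfloor\log_2K\rfloor$. Pad the domain with points of mass zero and divide it into $O(m)$ intervals of length $2^h$. Query the CDF at their endpoints. Repeated halving makes each interval the root of a binary tree of depth $h$.

Let $F_i$ be the sum of $p(I)^\alpha$ over all intervals $I$ at depth $i$, with the convention $0^0=0$. We know $F_0$, and $F_h=\mathcal M_\alpha$. If $p(I)>0$ and $I$ has halves $I',I''$, then subadditivity and concavity give
$$\rho(I):=\frac{p(I')^\alpha+p(I'')^\alpha}{p(I)^\alpha}\in[1,2^\beta].$$
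Thus $F_0\le F_1\le\dots\le F_h\le K^\beta F_0$. Write $G=F_h/F_0=e^{\beta d}$. Then $0\le d\le\log K$ and $H_\alpha=(\log F_0)/\beta+d$, so it suffices to estimate $d$.

Choose a root $I_0$ with probability $p(I_0)^\alpha/F_0$. From $I_i$, move to one of its halves $I_{i+1}$ with probability proportional to $p(I_{i+1})^\alpha$. Each step costs one CDF query. Put $Y_i=\prod_{j<i}\rho(I_j)$. An interval $I$ of positive mass at depth $i$ is reached with probability $p(I)^\alpha/(F_0Y_i)$, where $Y_i$ is evaluated along the path to $I$. Therefore
$$\mathbf EY_i=F_i/F_0.$$

*The bound $O(m\log K)$.* The variable $Y_h$ lies in $[1,K^\beta]$ and has mean $G$. Hence
$$\operatorname{Var}Y_h\le(K^\beta-G)(G-1)\le G(K^{\beta/2}-1)^2\le\beta^2G\,V(K).$$
Since $V(K)=mV(B)$, the average of $\lceil12m\rceil$ independent copies of $(Y_h-1)/\beta$ satisfies Lemma 11 with $\eta=1/12$. This costs $O(m\log K)$ queries.

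*The bound $O(m/\beta)$.* If $K^\beta\le2$, then $\log K\le1/\beta$ and the previous bound suffices. Assume $K^\beta>2$. By (1) and (3),
$$K^\beta\le4\beta^2V(K)=4\beta^2mV(B)\le4mB^\beta.\tag{4}$$

Draw $U$ uniformly from $[0,1]$, and kill the walk as soon as $2^{-\beta i}Y_i<U$. The sequence $2^{-\beta i}Y_i$ starts at $1$ and never increases. The walk is therefore alive at depth $i$ with probability $2^{-\beta i}F_i/F_0$. Its expected cost is at most
$$\sum_{i\ge0}\min\{1,2^{-\beta i}G\}=O\Big(\frac{1+\log G}\beta\Big).\tag{5}$$
Let $Z=2^{\beta h}$ if the walk is alive at depth $h$, and let $Z=0$ otherwise. Then $\mathbf EZ=G$, and (4) gives
$$\operatorname{Var}Z\le K^\beta G\le4\beta^2m\,G\,V(B).$$

Walks are expensive only when $G$ is large, and then fewer of them are needed. To use this, run rounds $r=0,1,\dots,r_{\max}$, where $r_{\max}=\lceil\log_4m\rceil$. Let $C'$ be a large absolute constant.

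1. In round $r$, run $N_r=\lceil320\,m\,2^{-r}\rceil$ fresh walks. Abandon the round if it would use more than $C'N_r(r+1)/\beta$ queries.
2. At the first round that finishes, let $\bar Z$ be its average. Apply Lemma 11 to $D_r=(4^{-r}\bar Z-1)/\beta$, add $r(\log4)/\beta$ to the result, and stop.
3. If no round finishes, estimate $d$ by $\log K-\Delta$.

Since $2^{r_{\max}}\le2\sqrt m$, we have $N_r=O(m2^{-r})$. The total cost is therefore $O(m/\beta)$ in the worst case.

For correctness, imagine running every round to completion. Let $r^*=\lfloor\log_4G\rfloor$. For each round $r\le r^*$, the number $d_r=d-r(\log4)/\beta$ is nonnegative, and $e^{\beta d_r}=4^{-r}G$. Moreover,
$$\mathbf ED_r=f(e^{d_r}),\qquad \operatorname{Var}D_r\le\frac{4\cdot4^{-r}m}{N_r}\,e^{\beta d_r}V(B)\le\frac{2^{-r}}{80}\,e^{\beta d_r}V(B).$$
By Lemma 11 and a union bound, all these rounds give correct estimates with probability at least $9/10$.

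Suppose $r^*\le r_{\max}$. By (5) and Markov's inequality, round $r^*$ stays within its budget with probability at least $9/10$. The algorithm then stops at a round $r\le r^*$.

Suppose instead that $r^*>r_{\max}$. Then the union bound covers every round. Also $G\ge4m$, so (4) gives $\log K-2\Delta\le d\le\log K$, and the estimate in step 3 is correct too.

In either case the algorithm succeeds with probability at least $4/5$. □

Theorems 10, 12 and 13 prove the second main theorem. It remains to solve (1) for fixed orders.

*Proof of Corollary 2 and of part (a) of the first main theorem.* Write $m=m_\gamma$ and $K=n/m$.

For fixed $\alpha\ne1$, we have $V(B)=\Theta(\epsilon^2e^{2\beta\Delta})$. Equations (1) and (3) give
$$m^{\gamma+\beta}=\Theta(N^\beta/\epsilon^2)\cdot(1-K^{-\beta})^2.$$
Either $K\le2$, so that $m\ge n/2$, or the last factor is $\Theta(1)$. Hence
$$m=\Theta\big(\min\{n,\ (N^\beta/\epsilon^2)^{1/(\gamma+\beta)}\}\big).$$
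The relevant values of $\gamma+\beta$ are $\alpha$, $1$ and $2-\alpha$. Since $1\le\ell\le1/\beta$, the table follows.

For $\alpha=1$, equation (1) says that $m=\log^2K/(4\Delta^2)$, or equivalently $K\log^2K=4n\Delta^2$. If $n\Delta^2\le1$, then $K=O(1)$, and both $m$ and the claimed expression are $\Theta(n)$. Otherwise $\log K=\Theta(\log(2+n\Delta^2))$, which gives the claim. □

## 5 Concluding Remarks

For a fixed order, CDF queries help by more than a constant factor only when $\alpha<1$. For example, approximating the support size within a factor of two takes $\Theta(n)$ queries without them and $\Theta(\sqrt n)$ with them. With CDF queries, the fixed orders $1-\beta$ and $1+\beta$ have the same complexity up to constants. For fixed $\alpha<1$, the optimal CDF algorithm uses no samples at all.

Two regimes remain open. The constant in Theorem 12 grows with $\alpha$, so we have not determined the complexity when $\alpha$ tends to infinity with $n$. We have also kept $\delta$ fixed. Taking medians costs a factor $O(\log(1/\delta))$, and it would be interesting to know exactly when this can be reduced.
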